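\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Value}{\mathsf{Value}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Polynomial-time recovery of block sparse signals from Generalized Euler Square matrices of prime order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Binary sensing matrices with orthogonal blocks are natural candidates for measuring block sparse signals. The matrix of the Generalized Euler Square GES$(p,k,t)$ has $p^t$ such blocks, one for each column of the square. For prime $p$, however, the known guarantees say nothing about signals that are sparse in these blocks. The present work shows that, after one column is dropped from each block, every block $s$-sparse signal with $s<\frac12(1+\frac kt)$ can be recovered in deterministic polynomial time. Thus as many whole blocks are recoverable as coherence guarantees single entries. The bound is best possible in general, and corrupted measurements can be corrected as well. The main tool is a Prony-type algorithm for polynomial phases of arbitrary degree. It finds a sum of $s$ phases of degree at most $t$ modulo $p$, with cyclotomic coefficients, from any $t(2s-1)+1$ samples. Recovery is exact for rational signals. For real signals it needs measurements that are accurate to polynomially many bits.
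\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) seeks to reconstruct a structured vector from a small number of linear measurements. Binary measurement matrices are of special interest, since they are cheap to store and to apply. In many problems the nonzero entries of the vector fill a few blocks that are known in advance to be candidates. The standard guarantee for such vectors is expressed through block coherence \cite{eldar,ctx}.

Binary matrices of small coherence have been obtained from polynomials over finite fields \cite{devore}, from Euler Squares \cite{naidu} and from array codes \cite{lotfi}. Sasmal, Jampana and Sastry \cite{sjs} introduced Generalized Euler Squares (GES). They observed that the $nk\times n^{t+1}$ matrix of GES$(n,k,t)$ splits into orthogonal blocks of length $n$. For their recovery theorem they cut these blocks into pieces of length $d$, where $d\mid n$ and $d\le k/t$. Block orthogonal matching pursuit then recovers $s$ pieces when
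\begin{equation}\label{eq:old}
s<\frac12\Big(1+\frac{k}{dt}\Big).
\end{equation}
If $n$ is prime, the conditions force $d=1$, and the block structure is lost. We therefore ask: \emph{how many whole columns of a GES of prime order can a signal occupy and still be recovered efficiently?} We show that, with a different decoder, the factor $d$ can be deleted from \eqref{eq:old} for blocks of length $n-1$.

A Fourier transform turns the question into one about sums $\sum_P c_P\exp(2\pi \mathrm{i}P(\xi)/p)$ with few terms. For linear $P$, uniqueness follows from Chebotar\"ev's theorem \cite{frenkel,tao}, and consecutive samples are decoded by Prony's method. There are related uncertainty principles for symmetric functions \cite{gkk} and for quadratic phases \cite{li}. Quadratic phases also form the chirp sensing matrices of \cite{chirp}. For degree two or more, the efficient worst-case guarantees that we know in the literature rest on coherence or restricted isometry. They reach sparsity of order $\sqrt p$ from all $p$ samples, or $p^{1/2+\epsilon}$ with a small $\epsilon$ for a subfamily of chirps \cite{bdfkk}. For other explicit matrices with $m$ rows, restricted isometry of order $m^{2/3-o(1)}$ was obtained recently \cite{km}. Our sparsity is linear in the number of samples, although we do not obtain the stability that restricted isometry provides. One can also recover a few polynomials from unordered lists of their values \cite{alrs}. That method does not apply here, because one dense block already puts almost every field element on every list.

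Several of our ingredients are borrowed. Descent at the prime above $p$ in the cyclotomic ring is the method of Frenkel \cite{frenkel}, and digit-by-digit decoding is familiar for codes over rings \cite{gv}. Lemma~\ref{lem:gmd} adapts Forney's generalized minimum distance decoding \cite{forney}. Our complexity estimates play the role of the register length in the Berlekamp--Massey algorithm \cite{massey}. The passage from real to integer data follows an idea of Frank and Tardos \cite{ft}. The new part is the recursion on the degree in Sections \ref{sec:split} and \ref{sec:value}, which separates phases with common leading coefficients without losing a single sample. Our contributions are:
\begin{itemize}
\item a deterministic algorithm that recovers $s$ polynomial phases of degree at most $t$ from any $t(2s-1)+2e+1$ samples, of which $e$ may be wrong (Theorem~\ref{thm:phases});
\item recovery of all block $s$-sparse signals with $s<\frac12(1+\frac kt)$, in time polynomial in the size of the GES matrix (Theorem~\ref{thm:main});
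\item examples showing that neither the bound nor the primality of the order can be dispensed with (Section~\ref{sec:sharp}).
\end{itemize}

Section 2 describes the matrices, and Section 3 treats a decoding problem in one variable. Sections 4 and 5 solve a formal version of the recovery problem over $\F_p$, which Section 6 lifts to characteristic zero. Section 7 contains the guarantees for block sparse signals, and Section 8 concludes.

\section{Basics of GES matrices and block sparsity}

Throughout, $p$ is an odd prime, $\F_p=\{0,\dots,p-1\}$, $\zeta=\exp(2\pi \mathrm{i}/p)$ and $1\le t<p$. We write $r^+=\max(r,0)$ and
\[
\cP_l=\{a_1X+\dots+a_lX^l: a_j\in\F_p\},\qquad \cP_0=\{0\}.
\]
Fix any set $S\subseteq\F_p$ of $k$ points. In \cite{sjs} the points are nonzero, but we do not need this. As a rectangular array, GES$(p,k,t)$ has the tuple $(P(\xi)+j)_{\xi\in S}$ in row $j\in\F_p$ and column $P\in\cP_t$. Its matrix $\Phi$ has rows $(\xi,v)\in S\times\F_p$ and columns $(P,j)$. The entry is $1$ if $P(\xi)+j=v$, and $0$ otherwise.

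The columns with a given $P$ form an orthogonal \emph{block}, and the rows with a given $\xi$ form a \emph{row block}. A signal $x=(x_{P,j})$ is \emph{block $s$-sparse} if it vanishes outside $s$ blocks.

The columns of each block add up to the all-ones vector, so $\Phi$ cannot locate even one constant block. We remove this obstruction by deleting the last row of the array.

\begin{definition}
$\Psi=\Psi(p,k,t)$ is the submatrix of $\Phi$ formed by the columns with $j\neq p-1$. It is a binary matrix with $m=pk$ rows and $p^t$ orthogonal blocks $\Psi[P]$ of length $d=p-1$.
\end{definition}

\begin{remark}
The vector $\Psi[P]\mathbf 1$ has a single zero in each row block, so $\mathbf 1^T\Psi[P]^T\Psi[Q]\mathbf 1\ge k(p-2)$. The block coherence $\mu_B=\frac1{dk}\max_{P\ne Q}\|\Psi[P]^T\Psi[Q]\|$ therefore satisfies $d\mu_B\ge\frac{p-2}{p-1}$. The condition $sd<\frac12(\mu_B^{-1}+d)$ of \cite{eldar} fails for every $s\ge2$.
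\end{remark}

Directly from the definition,
\begin{equation}\label{eq:fourier}
\sum_{v\in\F_p}(\Psi x)_{\xi,v}\,\zeta^v=\sum_{P\in\cP_t}c_P\,\zeta^{P(\xi)},
\qquad\text{where } c_P=\sum_{j=0}^{p-2}x_{P,j}\,\zeta^j .
\end{equation}
Elements of $\Q(\zeta)$ are always represented in the basis $1,\zeta,\dots,\zeta^{p-2}$. For rational $x$, the coordinates of $c_P$ are thus the entries of the block $P$ of $x$.

\section{Decoding of exponential polynomials}

Let $E(z)=\sum_{i<p}z^i/i!\in\F_p[z]$, and fix $0\le N\le p$. A \emph{pattern} is a family $q=(q_a)_{a\in\F_p}$ of polynomials in $\F_p[z]$. We put $\delta_a=\deg q_a+1$, with $\delta_a=0$ if $q_a=0$. The \emph{syndrome} of $q$ is
\[
\sum_a q_a(z)E(az)\bmod z^N .
\]
The first lemma is classical decoding with errors and erasures, allowing multiplicities.

\begin{lemma}\label{lem:ee}
(a) A nonzero pattern with zero syndrome has $\sum_a\delta_a\ge N+1$.

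(b) Let integers $\nu_a\ge0$ be given. A pattern with $\sum_a\max(\nu_a,2\delta_a-\nu_a)\le N$ can be computed from its syndrome and the $\nu_a$ in time $p^{O(1)}$.
\end{lemma}

\begin{proof}
Write $O(Z^j)$ for a Laurent series in $Z^{-1}$ of degree at most $j$. Suppose that $\sum_a\delta_a\le N$, and let $q_a=\sum_jq_{a,j}z^j$. Put
\[
R=\sum_{a,j}j!\,q_{a,j}(Z-a)^{-j-1}.
\]
Only $j<p$ occur, so $R$ determines $q$ by partial fractions. If the syndrome is $\sum_{i<N}y_iz^i$, then expansion at infinity gives
\[
R=Y+O(Z^{-N-1}),\qquad Y=\sum_{i<N}i!\,y_iZ^{-i-1}.
\]
A nonzero $R$ has degree at least $-\sum_a\delta_a\ge-N$, and then $Y\ne0$. This proves (a).

The hypothesis of (b) also implies $\sum_a\delta_a\le N$. Let $\Gamma=\prod_a(Z-a)^{\nu_a}$, $\nu=\deg\Gamma$ and $\mu=\lfloor (N-\nu)/2\rfloor$. By linear algebra, find polynomials $\Lambda\neq0$ and $A$ with
\[
\deg\Lambda\le\mu,\qquad \Lambda\Gamma Y-A=O(Z^{\nu+\mu-N-1}).
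\]
A solution exists, because $\Lambda_0=\prod_a(Z-a)^{(\delta_a-\nu_a)^+}$ has degree at most $\mu$ and $\Lambda_0\Gamma R$ is a polynomial. For any solution, the polynomial $\Lambda_0(\Lambda\Gamma R-A)$ is $O(Z^{\nu+2\mu-N-1})$, and hence zero. Therefore $R=A/(\Lambda\Gamma)$.
\end{proof}

Now fix integers $0\le\gamma<l<p$ and numbers $\hat w_a\in\frac12\mathbb Z_{\ge0}$, and put $\beta=\gamma+lN$. Define
\[
\cost(q)=\sum_a\phi_a(\delta_a),\qquad
\phi_a(\delta)=\begin{cases}\hat w_a,&\delta=0,\\ \max(\hat w_a,\ \gamma+l\delta-\hat w_a),&\delta\ge1.\end{cases}
\]
We call $q$ \emph{cheap} if $\cost(q)<(\beta+l)/2$.

\begin{lemma}\label{lem:gmd}
(a) Distinct patterns $q,q'$ with the same syndrome satisfy $\cost(q)+\cost(q')\ge\beta+l$.

(b) In polynomial time one can find the cheap pattern with a given syndrome, or decide that there is none.
\end{lemma}

\begin{proof}
(a) Whenever $\max(\delta_a,\delta_a')\ge1$, we have $\phi_a(\delta_a)+\phi_a(\delta'_a)\ge\gamma+l\max(\delta_a,\delta'_a)$. Lemma~\ref{lem:ee}(a), applied to $q-q'$, gives $\sum_a\max(\delta_a,\delta'_a)\ge N+1$. The two costs thus add up to at least $\gamma+l(N+1)$.

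(b) Put $\theta_a=(2\hat w_a-\gamma)^+$ and $\nu_a(\tau)=\lfloor(\theta_a+\tau)/l\rfloor$ for $\tau=0,\dots,l-1$. We test the syndrome and the cost of the zero pattern, and of each pattern that Lemma~\ref{lem:ee}(b) produces for these $l$ choices. We must show that a cheap $q\ne0$ is among them.

The numbers $\nu_a(\tau)$ have mean $\theta_a/l$, and each is the floor or the ceiling of this mean. The function $\nu\mapsto\max(\nu,2\delta_a-\nu)$ is affine between consecutive integers. Hence
\[
\sum_{\tau}\max\big(\nu_a(\tau),2\delta_a-\nu_a(\tau)\big)=\max(\theta_a,\ 2l\delta_a-\theta_a).
\]
If $\delta_a=0$, the right side is at most $2\phi_a(0)$. If $\delta_a\ge1$, it is at most $2\phi_a(\delta_a)-\gamma$. Indeed, $2\phi_a(\delta_a)\ge\max(2\hat w_a,\gamma)=\theta_a+\gamma$, and $2l\delta_a-\theta_a\le2(\gamma+l\delta_a-\hat w_a)-\gamma$. As $q\neq0$, the sum over all $a$ and $\tau$ is at most $2\cost(q)-\gamma<l(N+1)$. So some $\tau$ meets the hypothesis of Lemma~\ref{lem:ee}(b).
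\end{proof}

\section{Splitting a sum of phases by leading coefficients}\label{sec:split}

\subsection{Models and their complexity}

\begin{definition}
A \emph{model of level $l$}, where $0\le l\le t$, is a set $T\subseteq\cP_l$ together with polynomials $c_P\in\F_p[u]$ for $P\in T$. These may be zero, and we put $c_P=0$ for $P\notin T$. The \emph{sum} of the model is
\[
F(u,X)=\sum_{P=a_1X+\dots+a_lX^l\in T}c_P(u)\prod_{j=1}^lE(a_juX^j)\ \in\F_p[u,X].
\]
\end{definition}

For $l\ge1$ and $a\in\F_p$, the \emph{branch} $a$ is the model of level $l-1$ on the set $T_a=\{P\in\cP_{l-1}:P+aX^l\in T\}$, with coefficients $c_{P+aX^l}$. Quantities attached to this branch carry the subscript $a$. Thus
\begin{equation}\label{eq:branch}
F=\sum_aE(auX^l)\,F_a .
\end{equation}

We use two measures of complexity. Let $w=0$ at level $0$, and let
\[
w=\sum_{a:\,T_a\ne\emptyset}(w_a+1)
\]
at higher levels. This is the number of edges in the tree that sorts $T$ by $a_l$, then by $a_{l-1}$, and so on. If $T\neq\emptyset$, then $l\le w\le l|T|$, and we put $\sigma=(l+1)|T|-w-1\ge0$. If $T=\emptyset$, we put $\sigma=0$. For $l\ge1$ the definitions give $\sum_a\sigma_a=l|T|-w$. Consequently, for each $a$,
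\begin{equation}\label{eq:slack}
w+\sigma_a\le l|T|,\qquad w+(l+1)\sigma_a\le l(\sigma+1).
\end{equation}

\subsection{Slices and windows}

The \emph{$l$-weight} of a monomial $u^rX^b$ is $lr-b$. It is nonnegative on every term of the sum of a model of level $l$. The \emph{slice} $[G]_{l,i}$ of a polynomial $G$ is the part of $G$ of $l$-weight $i$. For $l\ge1$ and $i\ge0$, a slice has the form
\begin{equation}\label{eq:slice}
u^{\lceil i/l\rceil}X^{\gamma}\,q(z),\qquad z=uX^l,\quad\gamma=l\lceil i/l\rceil-i,
\end{equation}
with $q\in\F_p[z]$. Since $z$ has $l$-weight zero, \eqref{eq:branch} holds slice by slice.

A monomial $u^rX^b$ of $l$-weight $i$ has $(l+1)$-weight $i+r$. For $l\geq 1$ and an integer $M$, it follows that
\begin{equation}\label{eq:shift}
\text{its $(l+1)$-weight is less than $M$}\iff b<lM-(l+1)i,
\end{equation}
and the same holds with equality on both sides.

\begin{definition}
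A \emph{window} of level $l\ge1$ is a sequence of integers $lp\ge\beta_0\ge\dots\ge\beta_{I-1}\ge0$ with $0\le I\le p$ and $\beta_i\equiv-i\pmod l$. \emph{Data} on the window assign a value in $\F_p$ to each monomial $u^rX^b$ whose $l$-weight $i$ satisfies $0\le i<I$ and $b<\beta_i$. A model \emph{fits} the data if these values are the corresponding coefficients of its sum.
\end{definition}

\subsection{The splitting procedure}

The next procedure guesses the slices of all the branches. Its guesses may be wrong, but it also reports a lower bound $\hat w$ for $w$, and a wrong guess forces $w+\hat w$ to be large. It runs on arbitrary data, whether or not a model fits them.

\begin{proposition}\label{prop:split}
For $1\le l\le t$ there is an algorithm $\Split_l$, running in time $p^{2l+O(1)}$, with the following property. From data on a window of level $l$ it computes a number $\hat w\in\frac12\mathbb Z_{\ge0}$ and polynomials $\hat F_a$, $a\in\F_p$, whose terms have $l$-weights in $[0,I)$. Every model of level $l$ that fits the data satisfies:
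\begin{itemize}
\item[(a)] $\hat w\le w$;
\item[(b)] if $[\hat F_a]_{l,i}\ne[F_a]_{l,i}$ for some $a$ and some $i<I$, then $w+\hat w\ge\beta_i+l$.
\end{itemize}
\end{proposition}

\begin{proof}
We use induction on $l$. The slices of the $\hat F_a$ are built in the order $i=0,\dots,I-1$, each in two steps.

\emph{Prediction.} If $l=1$, put $G_a=0$ and $\hat w_a=0$ for all $a$. If $l\ge2$, consider the window of level $l-1$ given by
\[
\beta'_j=(l-1)i-lj,\qquad 0\le j\le(l-1)i/l .
\]
By \eqref{eq:shift}, its monomials have $l$-weight less than $i$, so their coefficients in $\hat F_a$ have already been chosen. For each $a$, run $\Split_{l-1}$ on these coefficients. Call the output $\hat w_a$ and $(\hat F_{a,a'})_{a'}$, and put
\[
G_a=\Big[\sum_{a'}E(a'uX^{l-1})\hat F_{a,a'}\Big]_{l,i}.
\]

\emph{Correction.} Take $\gamma$ and $z$ from \eqref{eq:slice}, and put $N=(\beta_i-\gamma)/l$. In the form \eqref{eq:slice}, the data of weight $i$ specify a polynomial modulo $z^N$. Subtract from it the polynomial that corresponds to $\sum_aE(az)G_a$. Apply Lemma~\ref{lem:gmd}(b) to this syndrome, with the numbers $\hat w_a$ just computed. If there is a cheap pattern $\hat q$, put $\kappa_i=\cost(\hat q)$. Otherwise put $\hat q=0$ and $\kappa_i=(\beta_i+l)/2$. Set
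\[
[\hat F_a]_{l,i}=G_a+u^{\lceil i/l\rceil}X^\gamma\hat q_a(z).
\]

At the end, return $\hat w=\max(0,\kappa_0,\dots,\kappa_{I-1})$. There are at most $p^2$ recursive calls and $p^{O(1)}$ further operations, which gives the running time.

Fix a model that fits the data. Suppose that the slices of weight less than $i$ are correct for all $a$. Define the \emph{true pattern} $q$ by
\[
[F_a]_{l,i}-G_a=u^{\lceil i/l\rceil}X^\gamma q_a(z).
\]
By \eqref{eq:branch}, it has the syndrome used in the correction step. We claim that
\begin{equation}\label{eq:cost}
\cost(q)\le w .
\end{equation}
For $l=1$ we have $\gamma=0$ and $F_a\in\F_p[u]$. So $\delta_a\le1$, with $\delta_a=0$ when $T_a=\emptyset$, and \eqref{eq:cost} follows.

Let $l\ge2$. The branch $a$ fits the data of its recursive call, so $\hat w_a\le w_a$. Suppose that $\delta_a\ge1$. The top term of $[F_a]_{l,i}-G_a$ has $X$-degree $b=\gamma+l(\delta_a-1)$. Its $(l-1)$-weight $j$ is nonnegative, and $b=\beta'_j$ by the equality case of \eqref{eq:shift}. Since $b\ge0$, the index $j$ belongs to the smaller window. By \eqref{eq:branch} for the branch, the recursive call made an error in slice $j$. Induction gives $b+l-1\le w_a+\hat w_a$, that is,
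\[
\gamma+l\delta_a-\hat w_a\le w_a+1 .
\]
If $T_a=\emptyset$, then $\hat w_a=w_a=0$ and this inequality is impossible. So $\phi_a(\delta_a)=0$ for empty branches, and $\phi_a(\delta_a)\le w_a+1$ for the others. This proves \eqref{eq:cost}.

Let $i^*$ be the first weight at which some slice is wrong, with $i^*=I$ if there is none. By Lemma~\ref{lem:gmd}(a), $\kappa_i$ is at most the cost of every pattern with the given syndrome. Hence \eqref{eq:cost} gives $\kappa_i\le w$ for all $i\le\min(i^*,I-1)$. If $i^*=I$, we are done.

Otherwise, at weight $i^*$ either no pattern is cheap, or the cheap pattern is not the true one. In the first case $w\ge\kappa_{i^*}=(\beta_{i^*}+l)/2$. In the second case Lemma~\ref{lem:gmd}(a) and \eqref{eq:cost} apply. Both cases give
\[
w+\kappa_{i^*}\ge\beta_{i^*}+l .
\]
Since the $\beta_i$ are nonincreasing, this proves (b). It also gives $w\ge(\beta_{i^*}+l)/2\ge\kappa_i$ for all $i>i^*$, which completes (a).
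\end{proof}

\begin{example}
Let $p\ge7$ and $l=2$. Take $T=\{X^2+X,X^2\}$ with coefficients $1$ and $-1$, so that $F=E(uX^2)(E(uX)-1)$. Knowing $F$ modulo $u^4$ gives data on the window $\beta_i=8-i$, $0\le i<7$.

Slice $0$ vanishes, because the two phases cancel there. Slice $1$ is $uXE(z)$, and it reveals the branch $a=1$. Slice $2$ is $u\cdot\frac z2E(z)$. Here $\delta_1=2$ and $N=3$, one coefficient too few for Lemma~\ref{lem:ee}(b) with all $\nu_a=0$. The recursive call predicts $G_1=0$, which is wrong, but it reports $\hat w_1=3/2$. This lowers the cost of the true pattern from $4$ to $5/2$. The threshold is $(\beta_2+2)/2=4$, so the slice is decoded.
\end{example}

\section{Recovery of the coefficients modulo $u$}\label{sec:value}

To find $c_P(0)$ we descend through the branches that lead to $P$. We do not know where the output of $\Split_l$ stops being correct. We therefore try every cut, and compare the lower bounds on complexity that the cuts imply.

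\begin{proposition}\label{prop:value}
For $0\le l\le t$ there is an algorithm $\Value_l$, running in time $p^{2l+O(1)}$, with the following property. Its input is $P\in\cP_l$, an integer $0\le M\le p$, and a value for each monomial of nonnegative $l$-weight and of $(l+1)$-weight less than $M$. Its output is $v\in\F_p$ and an integer $\hat\sigma$. Every model of level $l$ whose sum has these coefficients satisfies
\[
\hat\sigma\le\sigma,\qquad\text{and}\qquad v\ne c_P(0)\ \Longrightarrow\ \sigma+\hat\sigma\ge M-l .
\]
\end{proposition}

The induction step is stated separately, since it will be used twice.

\begin{lemma}\label{lem:step}
Let $l\ge1$, and assume that $\Value_{l-1}$ exists. Let $\beta_i=B-\alpha i$ with integers $B\ge0$ and $\alpha\ge1$. Let $I$ be the least $i\ge0$ with $\beta_i<l$, and suppose that $(\beta_i)_{i<I}$ is a window of level $l$. Let data on it be given, together with $P=P'+aX^l$, where $P'\in\cP_{l-1}$.

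With one call of $\Split_l$ and $I+1$ calls of $\Value_{l-1}$, one can compute $v\in\F_p$ and $\hat h$ such that every fitting model with $T\neq\emptyset$ satisfies
\[
\hat h\le h:=w+\alpha\sigma_a,\qquad\text{and}\qquad v\ne c_P(0)\ \Longrightarrow\ h+\hat h\ge B+l-\alpha(l-1).
\]
\end{lemma}

\begin{proof}
Run $\Split_l$ and replace $\hat w$ by $\max(\hat w,l)$. Both conclusions of Proposition~\ref{prop:split} remain true when $T\ne\emptyset$. For $M=0,\dots,I$, run $\Value_{l-1}$ on $P'$, $M$ and the relevant coefficients of $\hat F_a$. Call the output $(v_M,\hat\sigma_M)$. For $y\in\F_p$ and $0\le i\le I$, put
\begin{align*}
\lambda_M(y)&=\begin{cases}\hat\sigma_M,&y=v_M,\\ \max(\hat\sigma_M,\ M-l+1-\hat\sigma_M),&y\ne v_M,\end{cases}\\
L(i,y)&=\max(\hat w,\ \beta_i+l-\hat w)+\alpha\max_{M\le i}\lambda_M(y).
\end{align*}
Let $\hat h$ be the minimum of $L$, and let $v$ be the second coordinate of a minimizer.

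Fix a fitting model with $T\ne\emptyset$. Let $i^*$ be the least $i<I$ with $[\hat F_a]_{l,i}\ne[F_a]_{l,i}$, or $i^*=I$ if there is none. Then $w+\hat w\ge\beta_{i^*}+l$. For $i^*<I$ this is Proposition~\ref{prop:split}(b), and for $i^*=I$ it holds because $w+\hat w\ge2l$. For $M\le i^*$, the input to $\Value_{l-1}$ agrees with $F_a$, so $\sigma_a\ge\lambda_M(c_P(0))$. Hence
\[
h\ge L(i^*,c_P(0))\ge\hat h .
\]
Now let $y\ne y'$ and $i\le i'$. At least one of $y,y'$ differs from $v_i$, so $\lambda_i(y)+\lambda_i(y')\ge i-l+1$. Therefore
\[
L(i,y)+L(i',y')\ge(\beta_i+l-\hat w)+\hat w+\alpha(i-l+1)=B+l-\alpha(l-1).
\]
If $v\ne c_P(0)$, apply this inequality to the minimizer and $(i^*,c_P(0))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
For $l=0$, the input is $c_0(u)$ modulo $u^M$. Return $\hat\sigma=0$ and the constant term, or $v=0$ if $M=0$.

Let $l\ge1$. We may assume $T\ne\emptyset$, since the model $T=\{0\}$, $c_0=0$ has the same sum, coefficients and $\sigma$ as the empty model. Apply Lemma~\ref{lem:step} with $B=lM$ and $\alpha=l+1$. Here $I\le M\le p$, so we have a window, and its data are available by \eqref{eq:shift}. Return $v$ and $\hat\sigma=\lceil\hat h/l\rceil-1$.

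By \eqref{eq:slack} we have $\hat h\le h\le l(\sigma+1)$, so $\hat\sigma\le\sigma$. If $v\ne c_P(0)$, then
\[
l(\sigma+\hat\sigma+2)\ge h+\hat h\ge lM+l-(l^2-1)>l(M-l+1).
\]
As $\sigma+\hat\sigma$ is an integer, it is at least $M-l$. The running time follows because there are at most $p+1$ recursive calls.
\end{proof}

\begin{theorem}\label{thm:formal}
Let $s\ge1$ and $t(2s-1)<p$. Let $F$ be the sum of a model of level $t$ with $|T|\le s$. Then all the values $c_P(0)$, $P\in\cP_t$, can be computed from $F\bmod u^{2s}$ in time $p^{3t+O(1)}$.
\end{theorem}

\begin{proof}
As before, assume $T\ne\emptyset$. For each $P$, apply Lemma~\ref{lem:step} with $l=t$, $B=2st$ and $\alpha=1$. Then $2s\le I=t(2s-1)+1\le p$, so we have a window. A monomial $u^rX^b$ of $t$-weight $i$ satisfies $b<2st-i$ exactly when $r<2s$, so the data are known. By \eqref{eq:slack}, $\hat h\le h\le ts$. A wrong answer would give $2ts\ge h+\hat h\ge2ts+1$.
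\end{proof}

\section{Recovery of polynomial phases via lifting}

\begin{theorem}\label{thm:phases}
Let $s\ge1$, $e\ge0$ and $k\ge t(2s-1)+2e+1$. Let $Y_\xi\in\Q(\zeta)$ be given for $\xi\in S$. There is at most one family $(c_P)_{P\in\cP_t}$ in $\Q(\zeta)$, with at most $s$ nonzero members, such that
\[
Y_\xi=\sum_Pc_P\,\zeta^{P(\xi)}\quad\text{for all but at most $e$ points }\xi\in S.
\]
If it exists, a deterministic algorithm finds it in time polynomial in $p^t$ and the bit length of the samples.
\end{theorem}

\begin{proof}
Let $\cO$ be the ring of elements of $\Q(\zeta)$ whose coordinates have denominators prime to $p$, and put $\varpi=\zeta-1$. Recall that $\cO/\varpi\cO=\F_p$ and $\varpi^{p-1}\cO=p\cO$.

Since $2s\le k\le p$ and $p$ is odd, we have $2s\le p-1$. The $p$th cyclotomic polynomial is $(Z-1)^{p-1}$ modulo $p$. Hence $\zeta\mapsto E(u)$ defines a ring homomorphism
\[
\iota:\cO\to\F_p[u]/(u^{2s}),
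\]
and the constant term of $\iota(c)$ is $c$ modulo $\varpi$. Moreover, $E(au)E(a'u)\equiv E((a+a')u)\pmod{u^p}$. For $P=\sum_ja_jX^j$ this gives $\iota(\zeta^{P(\xi)})=\prod_jE(a_ju\xi^j)$.

Suppose first that all $c_P$ lie in $\cO$. Let $F$ be the sum of the model on $T=\{P:c_P\ne0\}$ whose coefficients are representatives of the $\iota(c_P)$. A correct sample satisfies $\iota(Y_\xi)=F(u,\xi)\bmod u^{2s}$. A sample outside $\cO$ is incorrect, and we read its image as zero.

For $r<2s$, the coefficient of $u^r$ in $F$ is a polynomial in $X$ of degree at most $t(2s-1)$. We know its values at $k$ points, with at most $e$ errors. Reed--Solomon decoding up to half the minimum distance \cite{roth} therefore yields $F\bmod u^{2s}$. Theorem~\ref{thm:formal} then yields the digits $\bar c_P\in\{0,\dots,p-1\}$ with $c_P\equiv\bar c_P\pmod\varpi$. Replace the samples by
\[
\varpi^{-1}\Big(Y_\xi-\sum_P\bar c_P\zeta^{P(\xi)}\Big).
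\]
These are samples of the family $\varpi^{-1}(c_P-\bar c_P)$, with the same incorrect positions. The new family lies in $\cO$ and vanishes outside $T$, so the step can be repeated. After $(p-1)i$ rounds we know the original coefficients modulo $p^i$. The bit lengths grow polynomially with the number of rounds.

The rounds depend only on the samples. Given two solutions, multiply both of them and the samples by a nonzero integer that puts the solutions in $\cO$. They then agree modulo every power of $p$, and so they are equal.

In particular, $(c_P)_{P\in T}$ is the unique solution of the rational linear system formed by the correct samples. Cramer's rule gives a computable bound $H$ on the numerators and denominators of its coordinates, with $\log H$ polynomial in $p$ and the input length. Multiply the samples by the least power $p^j\ge H$, which puts the coefficients in $\cO$. Compute them modulo the least $p^i>2(p^jH)^2$. Rational number reconstruction \cite[Section 5.10]{gg} now recovers each coordinate exactly.
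\end{proof}

\section{Recovery guarantees for block sparse signals at prime order}

\subsection{The recovery theorem}

For real signals we use simultaneous Diophantine approximation \cite[Proposition 1.39]{lll}. Given $r\in\Q^m$ and a rational $0<\rho<1$, it finds in polynomial time $g\in\mathbb Z^m$ and an integer $q$ with
\begin{equation}\label{eq:lll}
\|qr-g\|_\infty\le\rho,\qquad 1\le q\le2^{m(m+1)/4}\rho^{-m}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Psi=\Psi(p,k,t)$, with any set $S$ of $k$ evaluation points, and let $m=pk$. Suppose that the integers $s\ge1$ and $e\ge0$ satisfy
\begin{equation}\label{eq:new}
s<\frac12\Big(1+\frac{k-2e}{t}\Big).
\end{equation}
There is a deterministic algorithm with the following property. It receives $y\in\Q^m$ and a rational $\varepsilon\ge0$ such that
\[
y=\Psi x+f+\eta,
\]
where $x$ is real and block $s$-sparse, $f$ vanishes outside $e$ row blocks, and $\|\eta\|_2\le\varepsilon$. It returns $\hat x$, supported within the support of $x$, with
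\[
\|\hat x-x\|_\infty\le m^{O(m^2)}\,\varepsilon .
\]
In particular, $\hat x=x$ when $\varepsilon=0$. The running time is bounded by a fixed polynomial in the number of columns of $\Psi$ and the bit length of $(y,\varepsilon)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:new} says that $k\ge t(2s-1)+2e+1$. Let $A=[\Psi\ \ I_m]$, and call a vector $(x,f)$ \emph{admissible} if it has the sparsity in the statement. By \eqref{eq:fourier} and Theorem~\ref{thm:phases}, a rational admissible vector can be computed from its image under $A$ in polynomial time. We call this the exact decoder.

Let $J^*$ be the support of the given $(x,f)$, and let $V$ be the span of the columns $A_{J^*}$. These columns are independent, since otherwise $A$ would annihilate a nonzero rational admissible vector.

Put $D=m^m$. An integer vector outside the span of some of these columns has distance at least $1/D$ from that span. Indeed, the squared distance is a quotient of Gram determinants. The numerator is a positive integer, and the denominator is at most $m^m$ by Hadamard's inequality. Applying this to each column in turn gives
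\begin{equation}\label{eq:inverse}
\|\chi\|_\infty\le D\|A\chi\|_2\quad\text{for all $\chi$ supported in }J^*.
\end{equation}

Put $\rho=1/(2mD)$ and $C=2^{m^2}\rho^{-m}$. The algorithm maintains a set $J\subseteq J^*$, initially empty. Let $r$ be the component of $y$ orthogonal to the columns $A_J$.

If $\|r\|_\infty\le2DC\varepsilon$, solve $A(\hat x,\hat f)=y-r$ with support in $J$, and return $\hat x$. By \eqref{eq:inverse}, the error is at most $D(2\sqrt m\,DC+1)\varepsilon=m^{O(m^2)}\varepsilon$.

Otherwise, apply \eqref{eq:lll} to $r'=r/\|r\|_\infty$. Since $\dist(r,V)\le\varepsilon$, the resulting vector $g$ satisfies
\[
\dist(g,V)\le\sqrt m\,\rho+\frac{C\varepsilon}{\|r\|_\infty}<\frac1D .
\]
Hence $g\in V$. On the other hand, $qr'$ is orthogonal to $A_J$ and has length at least $1>\sqrt m\,\rho$. So $g$ is not in the span of $A_J$. Thus $g=A\chi$ for a rational $\chi$ that is supported in $J^*$ but not in $J$. The exact decoder finds $\chi$, and we add its support to $J$ and repeat. There are at most $|J^*|\le m$ such rounds.
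\end{proof}

\subsection{Sharpness}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
Let $2s\le p$ and $2e<k$, and suppose that \eqref{eq:new} fails. Assume one of the following:
\begin{itemize}
\item[(i)] $t=1$;
\item[(ii)] $t=2$ and $S=\{1,\dots,k\}$;
\item[(iii)] $t\mid p-1$ and $S=\F_p\setminus\{0\}$.
\end{itemize}
Then $\Psi x+f=\Psi x'+f'$ for two admissible integer vectors with $x\ne x'$.
\end{proposition}

\begin{proof}
Put $k'=k-2e$, so that $k'\le t(2s-1)$. In each case some nonzero $Q\in\cP_t$ takes at most $2s-1$ values on a set $S'\subseteq S$ of size $k'$. In (i), take $Q=X$. In (ii), take $Q=X^2-(k'+1)X$ and $S'=\{1,\dots,k'\}$. In (iii), take $Q=X^t$, which is $t$-to-one on $S$.

Restrict $\Psi$ to the row blocks in $S'$ and to the $2s$ blocks $0,Q,\dots,(2s-1)Q$. There are at most $2s-1$ distinct row blocks, and the rows of each add up to the all-ones row. The rank is therefore at most $(2s-1)(p-1)+1<2s(p-1)$. So some nonzero integer vector $x^0$ on these blocks has $\Psi x^0$ supported in $2e$ row blocks. Dividing both supports in half, write $x^0=x-x'$ and $\Psi x^0=f'-f$.
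\end{proof}

\begin{example}
With $S=\F_{101}\setminus\{0\}$, the matrix $\Psi(101,100,2)$ has $10100$ rows and $10201$ blocks of length $100$. The bound \eqref{eq:old} covers $25$ nonzero entries. Theorem~\ref{thm:main} covers $25$ whole blocks, that is, $2500$ entries. By Proposition~\ref{prop:sharp}, no method covers $26$ blocks.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} does not extend to all the orders treated in \cite{sjs}. For a GES composed from orders $p'$ and $p''$, the blocks are indexed by pairs $(P',P'')$ and their columns by pairs $(j',j'')$. The sum of the columns over $j''$ does not depend on $P''$. So even one block cannot be identified, with or without the last row of the array.

For order $n=r^2$ with $r$ a prime power and $t\ge2$, let $\psi$ be a nontrivial additive character of $\F_n$. Let $U$ be the set of the $r$ elements $b$ with $\psi(b\F_r)=\{1\}$, and fix $a\in U\setminus\{0\}$. Then
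\[
\sum_{b\in U}\psi(b\xi)=r\,\mathbf 1_{\F_r}(\xi)=\sum_{b\in U}\psi(a\xi^2+b\xi).
\]
This is a relation $\sum_Pc_P\psi(P(\xi))=0$ with $2r$ terms and $\sum_Pc_P=0$. If $j_0$ is the deleted row, then $x_{P,j}=c_P(\psi(-j)-\psi(-j_0))$ lies in the kernel, as do its real and imaginary parts. Recovery thus fails at $s=\sqrt n$, even for $k=n-1$.
\end{remark}

\section{Concluding Remarks}

For a GES of prime order, the sparsity that coherence guarantees for single entries is attainable in polynomial time for blocks of length $p-1$. It cannot be improved in general. For $2st\le p$, fewer than $2stp$ binary measurements suffice for any $s$ of the $p^t$ blocks.

The result has two limitations. First, the constant multiplying $\varepsilon$ in Theorem~\ref{thm:main} is very large, so the theorem concerns exact or high-precision measurements. Second, the running time is polynomial in the signal length, which is about $p^{t+1}$. We do not know whether the same threshold can be reached in time polynomial in the number of measurements when $t$ grows.

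\begin{thebibliography}{99}
\bibitem{chirp} L. Applebaum, S. D. Howard, S. Searle and R. Calderbank, Chirp sensing codes: deterministic compressed sensing measurements for fast recovery, Appl. Comput. Harmon. Anal. 26 (2009).
\bibitem{alrs} S. Ar, R. J. Lipton, R. Rubinfeld and M. Sudan, Reconstructing algebraic functions from mixed data, SIAM J. Comput. 28 (1998).
\bibitem{bdfkk} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J. 159 (2011).
\bibitem{ctx} R. Calderbank, A. Thompson and Y. Xie, On block coherence of frames, arXiv:1307.7544.
\bibitem{devore} R. A. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity 23 (2007).
\bibitem{eldar} Y. C. Eldar, P. Kuppinger and H. B\"olcskei, Block-sparse signals: uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (2010).
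\bibitem{forney} G. D. Forney, Generalized minimum distance decoding, IEEE Trans. Inform. Theory 12 (1966).
\bibitem{ft} A. Frank and \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987).
\bibitem{frenkel} P. E. Frenkel, Simple proof of Chebotar\"ev's theorem on roots of unity, arXiv:math/0312398.
\bibitem{gkk} S. R. Garcia, G. Karaali and D. J. Katz, An improved uncertainty principle for functions with symmetry, arXiv:1807.07648.
\bibitem{gg} J. von zur Gathen and J. Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.
\bibitem{gv} M. Greferath and U. Vellbinger, Efficient decoding of $\mathbb Z_{p^k}$-linear codes, IEEE Trans. Inform. Theory 44 (1998).
\bibitem{km} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982).
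\bibitem{li} D. Li, Sharp total-support uncertainty for the standard complete set of mutually unbiased bases, arXiv:2609.16030.
\bibitem{lotfi} M. Lotfi and M. Vidyasagar, Compressed sensing using binary matrices of nearly optimal dimensions, arXiv:1808.03001.
\bibitem{massey} J. L. Massey, Shift-register synthesis and BCH decoding, IEEE Trans. Inform. Theory 15 (1969).
\bibitem{naidu} R. R. Naidu, P. Jampana and C. S. Sastry, Deterministic compressed sensing matrices: construction via Euler Squares and applications, arXiv:1501.06661.
\bibitem{roth} R. M. Roth, Introduction to Coding Theory, Cambridge University Press, 2006.
\bibitem{sjs} P. Sasmal, P. Jampana and C. S. Sastry, Sparse recovery guarantees for block orthogonal binary matrices constructed via Generalized Euler Squares, arXiv:1907.07396.
\bibitem{tao} T. Tao, An uncertainty principle for cyclic groups of prime order, Math. Res. Lett. 12 (2005).
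\end{thebibliography}

\end{document}
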